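# A Short Convergence Proof for Hybrid Inexact BCD

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the convergence theorem of Wu, Wai and Ma for hybrid inexact block coordinate descent (HiBCD). In this scheme, each block of a non-convex problem is updated one or more times by either the fast proximal gradient (FPG) method or the Frank-Wolfe (FW) method. We measure both updates by the decrease of one quadratic model, and we telescope the FW gap along each round. One application of the Cauchy-Schwarz inequality then gives the sublinear rate, under the original assumptions and with a constant that is never larger than the original one. The proof also shows that limit points are stationary when the non-smooth terms are not Lipschitz continuous.

## 1 Introduction

Suppose that we wish to solve

$$
\min_{x=(x_1,\dots,x_m)}\; F(x):=f(x)+\sum_{i=1}^m h_i(x_i), \tag{1}
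$$

where $f$ is smooth but possibly non-convex, and the $h_i$'s are convex with compact domains. Some blocks may have a cheap proximal operator, while for others only linear optimization is affordable. It is then natural to cycle through the blocks and give each one the update that suits it.

This is the HiBCD scheme, which Wu, Wai and Ma [1] developed for coupled structured matrix factorization in hyperspectral super-resolution. Their main theorem [1, Theorem 1] gives an explicit $\mathcal O(1/K)$ bound on the smallest squared FW gap over $K$ rounds, and shows that limit points are stationary. Its proof has five lemmas and uses four appendices. Two of the lemmas extend results of Beck *et al.* [2] and are stated without proof.

The contribution of this paper is a self-contained proof with two short lemmas. The first attaches to every update, FPG or FW, a non-negative number that controls its step length and its block's FW gap. The second bounds the full gap by a sum with one term per update. Two improvements come with the argument: the factor $m\max_j C_j$ in the rate becomes $\sum_j C_j$, and the stationarity claim needs no Lipschitz condition on the $h_i$'s.

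Section 2 collects the basic notions. Section 3 describes the scheme and the related analyses. The theorem is stated and proved in Section 4, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\nabla_i f$ for the gradient with respect to $x_i$, and $\partial h$ for the convex subdifferential. The relation $R\preceq S$ means that $S-R$ is positive semidefinite. The proximal operator is $\mathsf{prox}_h(x)=\arg\min_u \frac12\|u-x\|^2+h(u)$.

### 2.2 Lipschitz Continuity

Let $f$ be differentiable on a product of convex sets. We call $\beta_i$ a block-wise Lipschitz constant of $\nabla_i f$ if $\|\nabla_i f(x)-\nabla_i f(z)\|\le\beta_i\|x-z\|$ whenever $x$ and $z$ differ only in block $i$. We call $\rho_i$ a block-wise weak convexity parameter if $f(x)+\frac{\rho_i}{2}\|x_i\|^2$ is convex in $x_i$ whenever the other blocks are fixed. For $x,z$ as above, this implies

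$$
f(x)\ge f(z)+\langle\nabla_i f(z),x_i-z_i\rangle-\tfrac{\rho_i}{2}\|x_i-z_i\|^2. \tag{2}
$$

## 3 Problem Statement

### 3.1 Model

In (1), $f:\mathbb R^n\to\mathbb R$ is differentiable, and each $h_i:\mathbb R^{n_i}\to(-\infty,\infty]$ is closed, proper and convex, with compact domain $\mathcal X_i$. Put $h(x)=\sum_i h_i(x_i)$, $\mathcal X=\prod_i\mathcal X_i$ and $F^\star=\min F$. A point $x\in\mathcal X$ is stationary if $-\nabla f(x)\in\partial h(x)$.

The FW gap at $x\in\mathcal X$ is $g(x)=\sum_i g_i(x)$, where

$$
g_i(x)=\max_{y_i\in\mathcal X_i}\ \langle\nabla_i f(x),x_i-y_i\rangle+h_i(x_i)-h_i(y_i). \tag{3}
$$

The maximum is attained, and the choice $y_i=x_i$ shows that $g_i(x)\ge0$.

### 3.2 The HiBCD Scheme

The blocks are partitioned into two sets, $\mathcal I_{\sf FPG}$ and $\mathcal I_{\sf FW}$. The scheme starts at $x^0\in\mathcal X$. Round $k$ takes $x^k$ to $x^{k+1}$ by visiting the blocks $i=1,\dots,m$ in order and updating block $i$ a total of $L_i\ge1$ times in succession. We label these updates $(i,\ell)$, $\ell=1,\dots,L_i$. Each one replaces the current point $x$ by a point $x^+\in\mathcal X$ that differs from $x$ only in block $i$.

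**The FPG update.** Let $x_i^-$ be the value of block $i$ before its previous update, with $x_i^-=x_i$ if there was none. Choose $\alpha\in[0,1]$, and let $z$ agree with $x$ except that $z_i=x_i+\alpha(x_i-x_i^-)$. Set

$$
x_i^+=\mathsf{prox}_{h_i/b}\big(z_i-\tfrac1b\nabla_i f(z)\big),
$$

where $b>0$ is such that

$$
f(x^+)\le f(z)+\langle\nabla_i f(z),x_i^+-z_i\rangle+\tfrac b2\|x_i^+-z_i\|^2. \tag{4}
$$

**The FW update.** Let $y_i$ attain the maximum in (3), and let $d=y_i-x_i$. Set

$$
x_i^+=x_i+\gamma d,\qquad \gamma=\min\Big\{1,\frac{g_i(x)}{d^\top Rd}\Big\},
$$

with $\gamma=0$ if $d=0$. Here $R$ is a symmetric positive definite matrix such that

$$
f(x^+)\le f(x)+\gamma\langle\nabla_i f(x),d\rangle+\tfrac{\gamma^2}{2}d^\top Rd. \tag{5}
$$

The parameters $\alpha$, $b$ and $R$ may change at every update.

This is [1, Algorithm 1], with the sign of the FW direction and the range of $\alpha$ taken from [1, Section 4]. Momentum may be carried from one round to the next, as in that section. It may also be reset on entering a block, as in the pseudocode of [1], by taking $\alpha=0$ there.

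### 3.3 State of the Art

For pure FPG schemes, Xu and Yin [3] proved stationarity by summing a descent inequality with an inertial error. Hien *et al.* treated repeated block updates [4], and later wrote the extrapolation as a linear term added to a surrogate function [5]. Those analyses do not cover FW updates.

For pure FW schemes, Beck *et al.* [2] analyzed the cyclic method on convex problems. Braun *et al.* [6] covered non-convex objectives over products of compact convex sets by telescoping partial FW gaps. Harsell and Woodstock [7] adapted that argument to a splitting method. These analyses do not cover extrapolated proximal updates.

Beck *et al.* [8] gave a common framework for conditional gradient and non-extrapolated proximal gradient steps on convex problems. For the hybrid theorem itself, we know of no earlier proof other than that in [1].

## 4 Analysis of HiBCD

An extrapolated point may leave $\mathcal X$. Following [1], let $\tilde{\mathcal X}=\prod_i\tilde{\mathcal X}_i$, where $\tilde{\mathcal X}_i=\mathcal X_i$ for $i\in\mathcal I_{\sf FW}$ and

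$$
\tilde{\mathcal X}_i=\operatorname{conv}\{u+\alpha(u-v)\mid u,v\in\mathcal X_i,\ 0\le\alpha\le1\},\qquad i\in\mathcal I_{\sf FPG}.
$$

**Assumption 1.** *On $\tilde{\mathcal X}$, the gradient $\nabla f$ is Lipschitz continuous with constant $\beta$.*

Let $\beta_i$ and $\rho_i\in[0,\beta_i]$ be block-wise Lipschitz and weak convexity parameters on $\tilde{\mathcal X}$. Let $D_i$ be the diameter of $\mathcal X_i$, and put $D^2=\sum_iD_i^2$ and $M_i=\max_{x\in\mathcal X}\|\nabla_i f(x)\|$. Let $l_i\in[0,\infty]$ be the smallest Lipschitz constant of $h_i$ on $\mathcal X_i$. The constants of [1] are

$$
A_i=2\max\{\Lambda_i,(M_i+l_i)D_i\},\qquad
C_i=\frac{2A_i}{L_i}+\frac{4(M_i+l_i)^2(L_i-1)+8(D\beta)^2L_i}{\delta_i},
$$

where $\delta_i$ and $\eta_i$ are given in the theorem below, and

$$
\Lambda_i=\begin{cases}\eta_i\beta_iD_i^2, & i\in\mathcal I_{\sf FW},\\ \big((2\eta_i+1)\beta_i+\rho_i\big)D_i^2, & i\in\mathcal I_{\sf FPG}.\end{cases}
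$$

**Theorem 1** (cf. [1, Theorem 1]). *Let Assumption 1 hold, and let $\delta_i>0$, $\eta_i\ge1$ and $\bar\alpha\in[0,1)$. Suppose that every update of block $i$ satisfies*

$$
\delta_i\le b\le\eta_i\beta_i\quad\text{(FPG)},\qquad \delta_iI\preceq R\preceq\eta_i\beta_iI\quad\text{(FW)}. \tag{6}
$$

*Suppose also that every FPG update of block $i$, other than its very first, satisfies*

$$
\alpha\le\bar\alpha\sqrt{\frac{b^-}{\rho_i+b}}, \tag{7}
$$

*where $b^-$ is the parameter of that block's previous update. With an empty maximum read as $0$, put*

$$
B=1+\frac{\bar\alpha^2}{1-\bar\alpha^2}\Big(2+\max_{j\in\mathcal I_{\sf FPG}}\frac{\beta_j+\rho_j}{\delta_j}\Big).
$$

1. *If the $l_i$'s are finite, then*

$$
\sum_{k=0}^\infty g(x^k)^2\le B\Big(\sum_{j=1}^mC_j\Big)\big[F(x^0)-F^\star\big]. \tag{8}
$$

2. *Whether or not the $l_i$'s are finite, $g(x^k)\to0$ and all limit points of $\{x^k\}$ are stationary.*

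With $C=\max_jC_j$, the bound (8) gives the rate stated in [1]: for every $K\ge0$,

$$
\min_{k=0,\dots,K}g(x^k)^2\le\frac{mBC}{K+1}\big[F(x^0)-F^\star\big].
$$

The second statement also covers terms such as $h_i(u)=u\log u$ on $[0,1]$. There $l_i=\infty$, while the proof in [1] uses $l_i<\infty$ for both statements.

**Remark 1.** Several ingredients below come from earlier work.

- Testing a proximal step along the FW segment, and giving equal weight to a block's $L_i$ updates, are done in [1]. For the former, see also [8].
- The form of $A_i$ comes from [2, Lemmas 4.6–4.7].
- Moving the extrapolation into the linear term is as in [5]. Our summation over the updates is the argument of [3] and [5, Proposition 5], applied to model decreases in place of squared step lengths.
- Telescoping the gap of the blocks that remain to be updated, and comparing it with model decreases, appears in [6, Lemma 1.4]. That lemma concerns FW updates with indicator functions $h_i$, and each block has weight $0$ or $1$.

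What we add is a single model for both updates and a telescoping sum with fractional weights.

**Remark 2.** The saving over [1] has two sources. First, [1] measures progress by $F(x)-F(x^+)$, which can be negative, and proves the gap and step-length bounds separately for each type of update. Our model decrease is non-negative and yields all four bounds. It also bounds the inertial error of the block's next update, so the rearrangement in [1, Appendix E] is not needed. Second, [1] compares each block gap at $x^k$ with its value at every inner iterate of that block. This calls for distance estimates between non-consecutive iterates and an $m\times m$ array of constants [1, Lemmas 3–4]. We compare consecutive iterates only.

### 4.1 Proof of Theorem 1

We first study a single update and then a whole round. Symbols such as $x$, $x^+$ and $b$ always refer to the update under consideration, including inside sums over updates.

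**Step 1: One-step Progress.** For an FW update, define $z=x$ and $b=d^\top Rd/\|d\|^2$, with $b=\delta_i$ if $d=0$. Then (5) becomes (4). Thus both types of update satisfy (4) with $\delta_i\le b\le\eta_i\beta_i$.

Write $s=\|x^+-x\|$ and $w=\|z-x\|$. Moving block $i$ from $x_i$ to $u$ decreases the quadratic model in (4), with $h_i$ added, by

$$
q(u)=\langle\nabla_i f(z),x_i-u\rangle+h_i(x_i)-h_i(u)+\tfrac b2w^2-\tfrac b2\|u-z_i\|^2. \tag{9}
$$

Define

$$
P=q(x_i^+),\qquad Q=P+\tfrac{b+\beta_i}{2}w^2.
$$

**Lemma 1.** *Every update of block $i$ satisfies*

$$
\tfrac b2s^2\le P\le F(x)-F(x^+)+\tfrac{b+\rho_i}{2}w^2, \tag{10}
$$

$$
t\,g_i(x)-\tfrac{\Lambda_i}{2}t^2\le Q\qquad\text{for all }t\in[0,1]. \tag{11}
$$

See Appendix A for the proof.

Let $P^-$ be the value of $P$ at the same block's previous update, or $0$ if there was none. By (7) and the first inequality of (10), applied to that previous update,

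$$
\tfrac{b+\rho_i}{2}w^2\le\bar\alpha^2P^-.
$$

This also holds for FW updates and for a block's first update, where $w=0$. Put $\kappa=1+\max_{j\in\mathcal I_{\sf FPG}}(\beta_j+\rho_j)/\delta_j$. Since $b+\beta_i\le\kappa(b+\rho_i)$ at FPG updates, every update satisfies

$$
P\le F(x)-F(x^+)+\bar\alpha^2P^-,\qquad Q\le P+\kappa\bar\alpha^2P^-.
$$

Sum these inequalities over the updates of rounds $0,\dots,K$. The values of $F$ telescope, and $\sum P^-\le\sum P$ because every $P$ is non-negative. Hence $(1-\bar\alpha^2)\sum P\le F(x^0)-F^\star$ and $\sum Q\le(1+\kappa\bar\alpha^2)\sum P$. Letting $K\to\infty$ gives

$$
\sum_{\text{all updates}}Q\le\frac{1+\kappa\bar\alpha^2}{1-\bar\alpha^2}\big[F(x^0)-F^\star\big]=B\big[F(x^0)-F^\star\big]. \tag{12}
$$

**Step 2: Combining the Updates.** For update $(i,\ell)$, define

$$
\theta=1-\frac{\ell}{L_i},\qquad p=\langle\nabla_i f(x),x_i-x_i^+\rangle+h_i(x_i)-h_i(x_i^+).
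$$

Thus $\theta$ is the fraction of the block's updates still to come in this round.

**Lemma 2.** *With the sum taken over the updates of round $k$,*

$$
g(x^k)\le\sum_{(i,\ell)}\Big[\frac{g_i(x)}{L_i}+\theta p+D\beta s\Big]. \tag{13}
$$

See Appendix B for the proof.

To prove the first statement, we bound each summand of (13) by a multiple of $\sqrt Q$. By (3), $g_i(x)\le(M_i+l_i)D_i\le A_i/2$. We may therefore take $t=2g_i(x)/A_i$ in (11). Since $\Lambda_i\le A_i/2$, this gives $g_i(x)\le\sqrt{A_iQ}$, a bound that is trivial if $A_i=0$. Also $p\le(M_i+l_i)s$, and $s\le\sqrt{2Q/\delta_i}$ by (10). So the summand is at most $c_{i,\ell}\sqrt Q$, where

$$
c_{i,\ell}=\frac{\sqrt{A_i}}{L_i}+\theta(M_i+l_i)\sqrt{\frac2{\delta_i}}+D\beta\sqrt{\frac2{\delta_i}}.
$$

Now $(a_1+a_2+a_3)^2\le2a_1^2+4a_2^2+4a_3^2$ and $\sum_\ell\theta^2\le\sum_\ell\theta=(L_i-1)/2$. Hence $\sum_\ell c_{i,\ell}^2\le C_i$, and the Cauchy-Schwarz inequality gives

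$$
g(x^k)^2\le\Big(\sum_{j=1}^mC_j\Big)\sum_{\text{round }k}Q.
$$

Summing over $k$ and using (12) proves (8).

For the second statement, note that (10)–(13) do not involve the $l_i$'s. By (12), $Q\to0$ along the sequence of updates, so $s\to0$ by (10). Along the updates of block $i$, (11) gives $\limsup g_i(x)\le\Lambda_it/2$ for every $t\in(0,1]$, so $g_i(x)\to0$. Taking $y_i=x_i^+$ in (3) shows that $p\le g_i(x)$. The sum in (13) has a fixed number of terms, and therefore $g(x^k)\to0$.

Finally, let a subsequence of $\{x^k\}$ converge to $\bar x\in\mathcal X$. For each $y\in\mathcal X$,

$$
\langle\nabla f(x^k),x^k-y\rangle+h(x^k)-h(y)\le g(x^k).
$$

Since $\nabla f$ is continuous on $\mathcal X$ and $h$ is lower semicontinuous, passing to the limit inferior along the subsequence gives $\langle\nabla f(\bar x),\bar x-y\rangle+h(\bar x)-h(y)\le0$. This says that $-\nabla f(\bar x)\in\partial h(\bar x)$. $\blacksquare$

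## 5 Conclusion

We proved the HiBCD convergence theorem of [1] from two facts. The model decreases of the updates are non-negative and summable, and the FW gap telescopes along a round. The argument keeps the extrapolation, the matrix step sizes and the repeated block updates of the original scheme, and it slightly strengthens both conclusions.

## Appendix

### A. Proof of Lemma 1

Subtracting (4) from (2) and adding $h_i(x_i)-h_i(x_i^+)$ gives $F(x)-F(x^+)\ge P-\frac{b+\rho_i}{2}w^2$. This is the second inequality of (10).

Let $y_i$ attain the maximum in (3), using the scheme's own choice for an FW update. Put $d=y_i-x_i$ and $e=\nabla_i f(x)-\nabla_i f(z)+b(z_i-x_i)$. Expand the square in (9) and use the convexity of $h_i$. For $t\in[0,1]$, this gives

$$
q(x_i+td)\ge\psi(t):=t\,g_i(x)+t\langle e,d\rangle-\tfrac b2t^2\|d\|^2.
$$

For an FPG update, $x_i^+$ maximizes $q$ by the definition of the proximal operator. Since $q$ is $b$-strongly concave and $q(x_i)=0$, we get $P\ge\frac b2s^2$. We also get $P\ge\psi(t)$. Moreover,

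$$
-t\langle e,d\rangle\le(b+\beta_i)\,w\,tD_i\le\tfrac{b+\beta_i}{2}\big(w^2+t^2D_i^2\big).
$$

Thus (11) follows from $(2b+\beta_i)D_i^2\le\Lambda_i$.

For an FW update, $e=0$ and $\gamma$ maximizes $\psi$ on $[0,1]$. Hence $P\ge\psi(\gamma)\ge\psi(t)$, and (11) follows from $b\|d\|^2\le\Lambda_i$. Also $g_i(x)\ge\gamma b\|d\|^2$, so $P\ge\psi(\gamma)\ge\frac b2\gamma^2\|d\|^2=\frac b2s^2$. $\blacksquare$

### B. Proof of Lemma 2

For $0\le\ell\le L_i$, define the function

$$
G_{i,\ell}=\Big(1-\frac{\ell}{L_i}\Big)g_i+\sum_{j>i}g_j.
$$

Then $G_{1,0}=g$, $G_{i,L_i}=G_{i+1,0}$ for $i<m$, and $G_{m,L_m}=0$. Telescoping over round $k$ gives

$$
g(x^k)=\sum_{(i,\ell)}\big[G_{i,\ell-1}(x)-G_{i,\ell}(x^+)\big]
=\sum_{(i,\ell)}\Big[\frac{g_i(x)}{L_i}+G_{i,\ell}(x)-G_{i,\ell}(x^+)\Big].
$$

Fix an update $(i,\ell)$. For each $j$, let $y_j$ attain $g_j(x)$, and use it as a trial point in the maximum defining $g_j(x^+)$. We obtain

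$$
g_j(x)-g_j(x^+)\le\langle\nabla_jf(x)-\nabla_jf(x^+),\,x_j^+-y_j\rangle+\begin{cases}p,&j=i,\\0,&j\ne i.\end{cases}
$$

Add these inequalities with the weights in $G_{i,\ell}$, all of which lie in $[0,1]$. By the Cauchy-Schwarz inequality and Assumption 1,

$$
G_{i,\ell}(x)-G_{i,\ell}(x^+)\le\theta p+\sum_{j=1}^mD_j\|\nabla_jf(x)-\nabla_jf(x^+)\|\le\theta p+D\beta s.
$$

This proves (13). $\blacksquare$
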